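# Cross-Semantic Transfer among Chance Coincidences: Optimal Weights and the Exact Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-semantic transfer learning compares every target coefficient with every source coefficient and pools those that appear equal. Its theory assumes that unequal coefficients are well separated, although many near-equalities arise by chance when all pairs are compared. We determine how much the source is still worth when they do. In a random-effects model with an arbitrary observation law, an explicit all-pairs rule attains at least the fraction $(1-\alpha_t)(1-\alpha_s)$ of the Bayes gain, where $\alpha_t,\alpha_s$ are the shared proportions. For linear regression we find the order of the gain at every overlap, and its exact asymptotics outside one critical window. When chance coincidences dominate, the gain is proportional to $\mathrm{Li}_{3/2}(\alpha_t\alpha_s)$, and it is attained by a rule that attracts target estimates to source estimates and repels them from each other. The weights can be estimated from the data.

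*Keywords:* Transfer Learning, Cross-semantic Signal Similarity, Planted Matching, Bayes Risk

## 1 Introduction

Transfer learning for high-dimensional regression usually compares coefficients that belong to the same feature (Bastani, 2021; Li, Cai and Li, 2022). Jiang, Jiang and Jin (2025) removed this restriction. Their CSTL estimator penalizes all differences $\beta_j-\theta_l$ between target and source coefficients. It reproduces an oracle that knows which pairs are equal, provided that every nonzero difference exceeds the noise level.

That proviso is demanding. If $s_t$ target values and $s_s$ source values are spread over a bounded interval, about $s_ts_s/\sqrt{n_t}$ unrelated pairs lie within one standard error of each other. Supports larger than $n_t^{1/4}$ therefore produce many chance coincidences. We ask how much of the oracle's gain survives them, and which weights collect it.

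The closest earlier work concerns unlinked samples. Jiao, Wu and Xu (2025), following Bai and Hsing (2005), determine when dependence between such samples can be detected. Kunisky and Niles-Weed (2022) study recovery of the matching. Fan, Wee and Yang (2026) prove that its posterior has an infinite-volume limit when the noise is comparable to the spacing of the points. For a fixed pair distribution and full overlap, Harchaoui, Liu and Pal (2024) expand posterior averages over permutations, and an operator inverse in their first-order term also appears below. A noiseless source with full overlap gives the permutation-invariant oracle of compound decision theory, whose advantage over the separable oracle is bounded by Liang and Han (2025). To our knowledge, none of these results gives the estimation gain from a noisy, partially overlapping source. Our contributions are as follows.

(i) **A finite-sample guarantee for all-pairs comparison.** The Bayes rule sums over all partial matchings. We show that treating each pair in isolation loses at most the fraction $\alpha_t+\alpha_s$ of its gain, with no assumption of Gaussianity or separation.

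(ii) **The exact gain in regression.** With $m$ shared values, the source removes the variance of order $\min\{m,\ m^2\sqrt{n_t}/(s_ts_s)\}$ coefficients. We find the leading constant when genuine coincidences dominate, when chance coincidences dominate, and throughout the transition when the overlap is small.

(iii) **A pairwise algorithm.** One explicit rule approaches these constants, and its weights can be learned.

Section 2 gives the model, Section 3 the method and Section 4 the theorems. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Problem Setup

We observe
$$\mathbf Y^{(t)}=\mathbf X^{(t)}\beta+\epsilon^{(t)},\qquad \mathbf Y^{(s)}=\mathbf X^{(s)}\theta+\epsilon^{(s)},$$
with sample sizes $n_t,n_s$. The CSTL oracle knows both supports and the set of equal pairs. We withhold only the latter, so $\beta$ and $\theta$ denote the active coefficients.

Let $0<m\le\min(s_t,s_s)$. The numbers of shared, target-only and source-only values are independent Poisson variables with means $m$, $s_t-m$ and $s_s-m$. The values are i.i.d. with density $f$. Each shared value occurs once in each domain. The domains list their $N_t$ and $N_s$ values in independent, uniformly random orders.

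The **gain** $G$ is the Bayes risk under the loss $\|\hat\beta-\beta\|^2$ using the target data alone, minus the Bayes risk using both data sets.

We also use a **summary model**, specified by a random triple $(B,X,Y)$ with $B$ real and $EB^2<\infty$. Each of the values above is replaced by an independent copy of this triple. Here $B$ is the coefficient, $X$ is observed if it belongs to the target, and $Y$ is observed if it belongs to the source. The observations $x_j,y_l$ may lie in any standard Borel spaces. The gain is defined in the same way.

### 2.2 Notation

For $\bullet\in\{t,s\}$, let $\sigma_\bullet^2$ be the noise variance, and put
$$v_\bullet=\frac{\sigma_\bullet^2}{n_\bullet},\qquad \tau=\sqrt{v_t+v_s},\qquad \lambda=\frac{v_t}{\tau},\qquad \alpha_\bullet=\frac m{s_\bullet},\qquad z=\alpha_t\alpha_s,$$
$$\kappa=\frac{m}{s_ts_s\tau},\qquad H=m\min(1,\kappa),\qquad G_{\rm ora}=m\lambda^2 .$$
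Thus $\kappa$ measures the ratio of genuine to chance coincidences. The quantity $G_{\rm ora}$ is the variance saved by inverse-variance pooling of the true pairs.

Let $\phi$ be the standard normal density, $T$ convolution with $\phi$, and $e_i(u)=i^{-3/2}u\phi(u/\sqrt i)$. In $L^2(\mathbb R)$,
$$Te_i=e_{i+1},\qquad \langle e_1,e_{2i-1}\rangle=\|e_i\|^2=\frac1{4\sqrt\pi\,i^{3/2}}. \tag{1}$$
Finally, define
$$\mathrm{Li}_{3/2}(z)=\sum_{i\ge1}\frac{z^i}{i^{3/2}},\qquad \Psi(\kappa)=\iint f(x)\,u^2\phi(u)\,\frac{\kappa\phi(u)}{f(x)+\kappa\phi(u)}\,du\,dx .$$

**Toy Example.** Take $n_t=n_s=n$ and $s_t=s_s=n^{0.4}$, so that there are about $n^{0.3}$ chance coincidences. If $m=n^{0.35}$, Theorem 2 shows that the whole oracle gain survives. If $m=n^{0.2}$, the source is worth only about $n^{0.1}$ coefficients.

## 3 Method

### 3.1 Ideal Weights under a Known Distribution

In the summary model, assume that $L=dP_{XY}/d(P_X\otimes P_Y)$ exists. Set
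$$\mu(x)=E[B\mid x],\qquad \Delta(x,y)=E[B\mid x,y]-\mu(x),\qquad K=\frac{mL}{s_ts_s},\qquad W=\frac K{1+K}.$$
The target-only Bayes rule is $\mu(x_j)$. The **all-pairs rule** is
$$\hat\beta_j=\mu(x_j)+\sum_lW(x_j,y_l)\,\Delta(x_j,y_l). \tag{2}$$
Each weight scores one pair by its likelihood ratio, as in Fellegi and Sunter (1969). The rule ignores the constraint that a coefficient has at most one partner.

For Gaussian summaries we supplement (2) with terms that account for this constraint. Fix an integer $r\ge1$ and a floor $\varepsilon>0$, and define
$$\psi_k(u)=\frac{ku\phi(u)}{1+k\phi(u)}+\frac{k}{1+k^2}\sum_{i=1}^{r-1}z^ie_{2i+1}(u),\qquad \chi_k(u)=\frac{\alpha_tk}{1+k^2}\sum_{i=0}^{r-1}z^ie_{2i+2}(u).$$
With $k_j=\kappa/\max\{f(x_j),\varepsilon\}$, the correction to the $j$th estimate is
$$g_j=\lambda\sum_l\psi_{k_j}\Big(\frac{y_l-x_j}\tau\Big)-\lambda\sum_{j'}\chi_{k_j}\Big(\frac{x_{j'}-x_j}\tau\Big). \tag{3}$$
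The first term of $\psi_k$ is a gradient step on the fusion penalty $-\log\{1+k\phi(u)\}$. The second sum in (3) pushes target estimates apart.

### 3.2 Data-driven Weights

The overlap and the density are estimated by
$$\hat m=4\sqrt\pi\sum_{j,l}(1-u_{jl}^2)\phi(u_{jl}),\qquad \hat f(x)=\frac{\#\{j:|x_j-x|\le N_t^{-1/4}\}}{2N_t^{3/4}}, \tag{4}$$
where $u_{jl}=(y_l-x_j)/\tau$. The kernel in $\hat m$ integrates to zero, so chance pairs nearly cancel.

**Algorithm 1.** The input is the data, $r$, $\varepsilon$ and a tolerance $\eta$.

1. Compute the least-squares estimates and their covariance matrices $\mathbf V_\bullet$. Let $\mathcal E$ be the event that these exist and that $(1-\eta)v_\bullet I\preceq\mathbf V_\bullet\preceq(1+\eta)v_\bullet I$ in both domains. If $\mathcal E$ fails, return zero.
2. Add independent $N(0,(1+\eta)v_\bullet I-\mathbf V_\bullet)$ noise to the two estimates, obtaining $(x_j)$ and $(y_l)$.
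3. Return $\hat\beta_{\rm ols}+g$, computing (3) with the variances $(1+\eta)v_\bullet$.

The *ideal* version uses $(m,s_t,s_s,f)$. The *data-driven* version uses $(\max(\hat m,0),N_t,N_s,\hat f)$. For fixed $r$, Step 3 costs $O(N_t^2+N_tN_s)$ operations.

## 4 Theoretical Results

### 4.1 Conditions

**Condition 1 (Design and noise).** Given $N_t,N_s$, the designs, noises and coefficients are independent. Design rows are i.i.d., centered and isotropic, with bounded sub-Gaussian norm. The noises are i.i.d. centered Gaussian, with fixed known variances $\sigma_\bullet^2>0$.

**Condition 2 (Coefficients).** The fixed density $f$ is log-concave and Lipschitz on $\mathbb R$, has finite Fisher information, and has as its support an interval of length $\ell<\infty$.

**Condition 3 (Sizes).** We have $n_s\ge n_t\to\infty$, $s_\bullet=o(n_\bullet)$ and $H\ge1$.

A rescaled Beta$(3,3)$ density satisfies Condition 2. No separation is assumed, and full overlap is allowed.

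### 4.2 Main Theorems

The first theorem needs none of these conditions.

**Theorem 1 (Ideal weights).** *In any summary model for which $L$ exists, let $\Gamma=mE[W(X,Y)\Delta(X,Y)^2]$. Rule (2) improves on the target-only Bayes risk by at least $\Gamma$. If $\alpha_t,\alpha_s<1$, then*
$$\Gamma\le G\le\frac{\Gamma}{(1-\alpha_t)(1-\alpha_s)}.$$

**Remark 1.** An oracle that knows the pairs gains $mE\Delta^2$. When the overlap is small, withholding the pairs therefore discounts each one by its weight $W$, and costs almost nothing more.

**Theorem 2 (The gain in regression).** *Under Conditions 1–3,*
$$G\asymp\frac1{n_t}\min\Big\{m,\ \frac{m^2\sqrt{n_t}}{s_ts_s}\Big\}.$$
*Moreover:*

*(a) If $\kappa\to\infty$ or $\max(\alpha_t,\alpha_s)\to0$, then $G\sim G_{\rm ora}\Psi(\kappa)$.*

*(b) If $\kappa\to0$, then, for arbitrary overlaps,*
$$G\sim\frac{\ell\,v_t^2}{4\sqrt\pi\,\tau^3}\,\mathrm{Li}_{3/2}(\alpha_t\alpha_s).$$

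**Remark 2.** Since $\Psi(\infty)=1$, the oracle gain is attainable as soon as the number of chance coincidences is $o(m)$. When $m\asymp s_t\asymp s_s$, this permits supports of size $o(n_t^{1/2})$, whereas chance coincidences begin at $n_t^{1/4}$. Beyond $n_t^{1/2}$ the gain saturates, and it depends on $f$ only through $\ell$.

**Remark 3.** By Lemma 2, the best admissible rule with no within-target term gains $(1+o(1))G_{\rm ora}\Psi(\kappa)$. In case (b) this is the fraction $z/\mathrm{Li}_{3/2}(z)$ of $G$. When the source is a permutation of the target, the fraction is $1/\zeta(3/2)\approx0.38$.

**Theorem 3 (Data-driven weights).** *Assume Conditions 1–3 and case (a) or (b). Let $\eta\to0$ with $\eta\gg\sqrt{s_\bullet/n_\bullet}+n_\bullet^{-1/4}$ in both domains. For every $\delta>0$ there are $r,\varepsilon$, depending only on $\delta$ and $f$, such that the ideal version of Algorithm 1 has risk within $(\delta+o(1))G$ of the Bayes risk. If $H\to\infty$, the squared distance between its data-driven and ideal versions is $o_P(G)$.*

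**Remark 4.** The leading constant is not determined when $\kappa\asymp1$ and the overlap does not vanish. This window contains the scaling of Fan, Wee and Yang (2026). Our results average over random coefficients with one-to-one sharing, and the last assertion of Theorem 3 holds in probability only.

## Supplementary Material

### A.1 A formula for the gain

An *item* is a pair $(x,y)$ in which either entry may be a blank, written $*$. The observations of the summary model form a Poisson process of items, with intensity $\Pi$. The data are the *configuration* obtained by forgetting which entries belong together. Adding empty items $(*,*)$ to $\Pi$ does not change the data.

We multiply finite signed measures on configurations by convolution under superposition. This product is commutative, and its unit $1$ is the point mass at the empty configuration. Within a product, a measure on points, items or pairs of items stands for its image on configurations. Let $P$ be the law of the data and $Q$ the law when $\Pi$ is halved, so that $P=Q^2$.

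For a positive measure $M$, write $\|\gamma\|_M^2=\int(d\gamma/dM)^2dM$. Conditional Jensen and Cauchy–Schwarz give, respectively,
$$\|\gamma\gamma'\|_{MM'}\le\|\gamma\|_M\|\gamma'\|_{M'},\qquad \|\gamma+\gamma'\|^2_{M+M'}\le\|\gamma\|_M^2+\|\gamma'\|_{M'}^2. \tag{5}$$

**Lemma 1.** *(i) If $\gamma$ is a signed measure on items with total mass $c$, then $\|P(\gamma-c)\|_P\le\|\gamma\|_\Pi$ and $\|Q(\gamma-c)\|_Q\le\sqrt2\|\gamma\|_\Pi$.*

*(ii) If $\Xi$ is a signed measure on ordered pairs of items and both its marginals vanish, then $\|P\Xi\|_P\le2\|\Xi\|_{\Pi\otimes\Pi}$.*

*Proof.* For the item process $\xi$, Mecke's formula (Last and Penrose, 2017, Theorem 4.1) states that
$$E\sum_{e\in\xi}h(e,\xi)=\int Eh(e,\xi+\delta_e)\,\Pi(de).$$
Hence the density of $P(\gamma-c)$ with respect to $P$ is the conditional mean, given the data, of $\sum_e(d\gamma/d\Pi)(e)-c$. This variable has second moment $\|\gamma\|_\Pi^2$. The argument for $Q$ is the same.

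For (ii), split $\xi$ into independent halves. The density is the conditional mean of the sum of $4\,d\Xi/d(\Pi\otimes\Pi)$ over pairs with one item from each half. Since the marginals vanish, this sum has second moment $4\|\Xi\|^2_{\Pi\otimes\Pi}$. ∎

Let $F_x$ be the law of $Y$ given $X=x$. Put
$$S=(1-\alpha_t)\delta_*+\alpha_tF_x,\qquad D=\alpha_t\Delta(x,\cdot)F_x .$$
Thus $S$ is the law of the partner of a target point at $x$, and $D$ has total mass zero.

By symmetry, the Bayes rule has the form $\mu(x_j)+g(x_j,\omega)$, where $\omega$ is the configuration with $x_j$ removed. By Mecke's formula, any square-integrable correction $g$ reduces the target-only risk by
$$\operatorname{gain}(g)=s_t\int\Big\{2\int g\,d(PD)-\int g^2\,d(PS)\Big\}P_X(dx). \tag{6}$$
Maximizing over $g$ gives
$$G=s_t\int I(x)\,P_X(dx),\qquad I(x)=\|PD\|^2_{PS}\le\|D\|_S^2. \tag{7}$$
If $g^*$ is the Bayes correction, then $E\|g-g^*\|^2=G-\operatorname{gain}(g)$.

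### A.2 Proof of Theorem 1

Fix $x$, and put $\nu=s_sP_Y$ and $\psi=W\Delta$. Then $\alpha_tF_x=K\nu$ and $D=(1+K)\psi\nu$. Let $\Gamma_x=\int(1+K)\psi^2d\nu$, so that $\Gamma=s_t\int\Gamma_x\,P_X(dx)$.

For $g=\sum_l\psi(y_l)$ we have $\int g\,d(PD)=\int\psi\,dD=\Gamma_x$. Under $PS$, the source points form a Poisson process of intensity $\nu$ together with an independent partner. Hence $g$ has mean $\int(1+K)\psi\,d\nu=0$ and variance at most $\Gamma_x$. Formula (6) gives the lower bound.

For the upper bound, split $D=\psi\nu+K\psi\nu$ and $PS=(1-\alpha_t)P+P(K\nu)$. The mass $c=\int\psi\,d\nu=-\int K\psi\,d\nu$ satisfies $c^2\le\alpha_t\int K\psi^2d\nu$. Source-only items have intensity $(1-\alpha_s)\nu$. By (5) and Lemma 1(i),
$$I(x)\le\frac1{1-\alpha_t}\Big\{c^2+\frac{\int\psi^2d\nu}{1-\alpha_s}\Big\}+\int K\psi^2d\nu\le\frac{\Gamma_x}{(1-\alpha_t)(1-\alpha_s)}.$$
Integrating over $x$ completes the proof. ∎

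### A.3 Gaussian summaries: lower bounds on the gain

In A.3–A.5, $B\sim f$, and $X-B$, $Y-B$ are centered Gaussian with variances $v_t,v_s$, independent of each other and of $B$. We assume Condition 2, $v_s=O(v_t)$, $s_tv_t\to0$ and $H\gtrsim1$. In particular, $\lambda\asymp\tau\asymp\sqrt{v_t}$.

Let $p$ and $p_Y$ be the densities of $X$ and $Y$. The variable $U=(Y-X)/\tau$ is standard normal and independent of $(B,\bar X)$, where $\bar X=X+\lambda U$ is the pooled estimate. Write $\bar f$ for the density of $\bar X$. The densities $p,p_Y,\bar f$ are uniformly Lipschitz and lie within $O(\tau)$ of $f$ in both $L^1$ and $L^\infty$. By Tweedie's formula, and because convolution decreases Fisher information,
$$\|\mu(X)-X\|_{L^2}=O(v_t),\qquad \|\Delta-\lambda U\|_{L^2}=O(v_t). \tag{8}$$

Call odd kernels $\psi,\chi$, possibly depending on $x$, *admissible* if, for fixed $C,c>0$,
$$|\psi|\le C\Omega,\qquad |\chi|\le C\alpha_t\Omega,\qquad \Omega(u)=|u|\min\{1,\kappa e^{-cu^2}\}.$$
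For fixed $r$ and $\varepsilon$, every term of the kernels in (3) is admissible.

**Lemma 2.** *A correction of the form (3) with admissible kernels satisfies $E\|g\|^2=O(v_tH)$ and*
$$\operatorname{gain}(g)=m\lambda^2\int f(x)\,\mathcal Q_x\,dx+o(v_tH),$$
*where*
$$\mathcal Q_x=\int(2u\psi-\psi^2)\phi\,du-\frac{f(x)}\kappa\Big\{\|\psi\|^2-2\alpha_s\langle\chi,T\psi\rangle+\frac{\alpha_s}{\alpha_t}\|\chi\|^2\Big\}.$$

*Proof.* The envelope satisfies
$$\Omega\le|u|\min(1,\kappa),\qquad \int|u|\Omega\le C\kappa,\qquad \int(1+|u|)\Omega^2\le C\kappa\min(1,\kappa).$$
Under $PS$, the correction is the sum of a partner term and an independent background term. The background does not enter the linear part of (6), because $D$ has mass zero.

The pair $(X,U)$ has density $\bar f(x+\lambda u)\phi(u)$. By (8), the partner term therefore contributes
$$m\lambda^2\iint f(x)(2u\psi-\psi^2)\phi\,du\,dx+O(\tau v_tH).$$

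By oddness and the Lipschitz bounds, the background has mean $O(\lambda\alpha_t\tau)$. Here we used $s_s\tau\kappa=\alpha_t$ and $s_t\tau\kappa=\alpha_s$. Its squared mean contributes $O(s_tv_t^2)=o(v_tH)$. Its product with the partner term is $o(v_tH)$ by Cauchy–Schwarz.

The variance of the background is $\lambda^2\tau$ times
$$s_s\!\int\!\psi^2p_Y(x+\tau u)\,du+s_t\!\int\!\chi^2p(x+\tau u)\,du-2m\!\iint\!\chi(u)\psi(w)\phi(w-u)\bar f\big(x+\tau u+\lambda(w-u)\big)\,du\,dw .$$
Replacing all densities by $f(x)$, including the outer density in (6), costs $O(\tau v_tH)$. Since $s_ts_s\tau=m/\kappa$, the formula follows. Each quadratic term is $O(v_tH)$ by the envelope bounds. ∎

If $\chi=0$, pointwise maximization in $\psi$ gives $\int f\mathcal Q_x\le\Psi(\kappa)$. Also $\Psi(\kappa)\asymp\min(1,\kappa)$, and dominated convergence gives $\Psi(\kappa)\sim\kappa\ell/(4\sqrt\pi)$ as $\kappa\to0$.

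The brace in $\mathcal Q_x$ is nonnegative. For lower bounds we may therefore replace $f(x)/\kappa$ by $1/k$, where $k=\kappa/\max\{f(x),\varepsilon\}$. Using only the first term of $\psi_k$ then gives
$$\int f\mathcal Q_x\ge\Psi(\kappa)-C\min(1,\kappa)\,\mathrm{Leb}\{0<f<\varepsilon\}, \tag{9}$$
where $C$ depends only on $f$. In case (a), the remaining terms of (3) change $\mathcal Q_x$ by $o(\min(1,\kappa))$, since their contributions carry a factor $z$ when the overlap vanishes and $1/\kappa$ when $\kappa\to\infty$.

In case (b), put $\psi^\circ=\sum_{i=0}^{r-1}z^ie_{2i+1}$. To first order in $k$, the kernels in (3) are $k\psi^\circ$ and $k\alpha_tT\psi^\circ$. Moreover, $(1-zT^2)\psi^\circ=e_1-z^re_{2r+1}$ and $\langle\psi^\circ,e_{2r+1}\rangle\ge0$. Hence, by (1),
$$\mathcal Q_x\ge k\langle\psi^\circ,e_1\rangle-O(k^2)=\frac{k}{4\sqrt\pi}\sum_{i=1}^r\frac{z^{i-1}}{i^{3/2}}-O(k^2). \tag{10}$$
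Note that $\int fk\,dx/\kappa\to\ell$ as $\varepsilon\downarrow0$, and that $m\lambda^2\kappa=zv_t^2/\tau^3$. Thus (3) achieves any prescribed fraction below one of the expressions in Theorem 2(a) and (b).

### A.4 Gaussian summaries: upper bounds on the gain

Now fix $x$ and put $k=\kappa/p(x)$. Add empty items to $\Pi$ with intensity $(1-\alpha_t)(1-\alpha_s)/k$.

Since $p$ is unimodal and Lipschitz, for small $\tau$ there is an interval $J$ of length $\tau$, with endpoint $x$, on which $p\ge p(x)/2$. Define laws on target entries and source entries, respectively, by
$$A=(1-\alpha_s)\delta_*+\alpha_s\mathrm{Unif}(J),\qquad A'=(1-\alpha_t)\delta_*+\alpha_t\mathrm{Unif}(J).$$

**Lemma 3.** *Uniformly in $x$ and in the overlaps, the following hold.*

*(i) For every function $h$,*
$$\|A\otimes hS\|_\Pi^2\le Ck\{(1-\alpha_t)h(*)^2+\alpha_t\|h\|^2_{L^4(F_x)}\}.$$

*(ii) $I(x)\le C\alpha_tk\lambda^2$.*

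*(iii) $\sqrt{I(x)}\le\|PAD\|_P+C\lambda\sqrt{\alpha_t}\,k$.*

*Proof.* Since $p$ is log-concave, $\operatorname{Var}(B\mid x)=v_t+v_t^2(\log p)''(x)\le v_t$ for every $x$. The posterior at $x'$ is the exponential tilt of the posterior at $x$ with parameter $(x'-x)/v_t$. Consequently $E[e^{a(B-\mu(x))}\mid x]\le e^{a^2v_t/2}$ for all real $a$. Conditional Jensen now gives, for $x'\in J$,
$$\|\Delta(x,\cdot)\|_{L^8(F_x)}\le C\lambda,\qquad \int\Big(\frac{dF_x}{dF_{x'}}\Big)^2dF_x\le e^{3\tau^2/v_t}\le C. \tag{11}$$

Put $V=\sup_{x'\in J}\int h^2(dF_x/dF_{x'})\,dF_x$. By (11), $V\le C\|h\|^2_{L^4(F_x)}$. The contributions of shared, source-only, target-only and empty items to the squared norm in (i) are at most, respectively,
$$2\alpha_s\alpha_tkV,\qquad 2(1-\alpha_s)\alpha_tkV,\qquad 2\alpha_s(1-\alpha_t)kh(*)^2,\qquad (1-\alpha_s)(1-\alpha_t)kh(*)^2.$$
For the second bound, use $P_Y\ge\frac12p(x)\int_JF_{x'}\,dx'$ and convexity of the reciprocal. This proves (i).

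Commutativity gives the identity
$$D=S\cdot AD-D(AS-1). \tag{12}$$
For $M=P$ or $M=Q$, (5), Lemma 1(i) and part (i) yield
$$\|MD\|_{MS}\le\|MAD\|_M+\|D\|_S\,\|M(AS-1)\|_M\le C\lambda\sqrt{\alpha_tk}.$$
This proves (ii). Now apply (12) again, and use $P=Q^2$ to bound the second term by
$$\|QD\|_{QS}\,\|Q(AS-1)\|_Q\le C\lambda\sqrt{\alpha_t}\,k.$$
This proves (iii). ∎

**Lemma 4.** *If $\kappa\to0$ and $f(x)>0$, then, uniformly in the overlaps,*
$$I(x)\le\alpha_tk\lambda^2\Big\{\frac{\mathrm{Li}_{3/2}(z)}{4\sqrt\pi\,z}+o(1)\Big\}.$$

*Proof.* The plan is to replace $A\otimes D$ by an item measure that has nearly the same marginals and a smaller norm. Exchanging partners between two items will show that the replacement has a negligible effect.

*Step 1: local coordinates.* Write items as $(x+\tau u,x+\tau w)$, and let
$$\Lambda=\{(1-\alpha_s)\delta_*+\alpha_s\,du\}\otimes\{(1-\alpha_t)\delta_*+\alpha_t\,dw\}.$$
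Put $\Phi(u,w)=\phi(w-u)$, and $\Phi=1$ if either entry is blank. Checking the four types of item shows that, uniformly on bounded sets,
$$k\Pi=(1+o(1))\,\Phi\Lambda. \tag{13}$$

Fix a smooth, even, compactly supported $\vartheta$ with $0\le\vartheta\le1$ and $\vartheta=1$ near zero. Let $\phi_R=c_R\vartheta(\cdot/R)\phi$ be normalized to a probability density, so that $c_R\ge1$ and $c_R\to1$. Let $T_R$ be convolution with $\phi_R$. Put $e=-\phi_R'$ and $D'=\lambda\alpha_te(w)\,dw$.

Locally uniformly in $w$, the density of $F_x$ tends to $\phi(w)$ and $\Delta/\lambda$ tends to $w$. The eighth moment in (11) controls the tails. Lemma 3(i) therefore gives
$$\|A\otimes(D-D')\|_\Pi\le C\lambda\sqrt{\alpha_tk}\,\{\varepsilon_R+o(1)\}, \tag{14}$$
where $\varepsilon_R=\|w-e/\phi\|_{L^4(\phi)}\to0$ as $R\to\infty$.

*Step 2: a measure with marginals $0$ and $D'$.* Fix $r$, and set
$$\psi=\sum_{i=0}^{r-1}z^iT_R^{2i}e,\qquad \chi=\alpha_tT_R\psi,\qquad \Theta=-z^rT_R^{2r}\phi_R .$$
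Define two functions, both zero at $(*,*)$, by
$$h_0(u,w)=\phi_R(w-u)\{\psi(w)-\chi(u)\},\qquad h_0(*,w)=\psi(w),\qquad h_0(u,*)=-\chi(u),$$
$$h_1(u,w)=\partial_w\{\Theta(w)\phi_1(w-u)\},\qquad h_1(*,w)=\Theta'(w),\qquad h_1(u,*)=0 .$$
The measure $Z=\lambda(h_0+h_1)\Lambda$ has bounded support. Its target marginal is zero, because $\alpha_tT_R\psi-\chi=0$. Its source marginal is $D'$, because $\psi-zT_R^2\psi+\Theta'=e$. The marginal masses at $*$ vanish by oddness.

With the convention $\psi(*)=\chi(*)=0$, the marginals of $h_0\Lambda$ and the positivity of the operator $T_R^2$ give
$$\int\frac{h_0^2}\Phi\,d\Lambda\le c_R\int h_0\{\psi(w)-\chi(u)\}\,d\Lambda=c_R\alpha_t\langle\psi,e-z^rT_R^{2r}e\rangle\le c_R\alpha_t\sum_{i=0}^{r-1}z^i\|T_R^ie\|^2. \tag{15}$$
Also $\int h_1^2/\Phi\,d\Lambda\le C\alpha_t\|\Theta\|_{H^1}^2$, where $H^1$ is the Sobolev norm and $C$ does not depend on $r$ or $R$.

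*Step 3: exchanging partners.* Both marginals of $q=A\otimes D'-Z$ vanish. It has bounded support and $\|q\|_\Lambda^2=O(\lambda^2\alpha_t)$. On configurations,
$$q=qAA'-q(AA'-1).$$
The first term is the image of the measure
$$\Xi=q(du,dw)\,A(du')\,A'(dw')$$
on the pair of items $(u,w')$ and $(u',w)$. Both item marginals of $\Xi$ vanish, and (13) gives $\|\Xi\|_{\Pi\otimes\Pi}=O(\lambda\sqrt{\alpha_t}\,k)$. By Lemma 1, (5) and $P=Q^2$,
$$\|Pq\|_P\le2\|\Xi\|_{\Pi\otimes\Pi}+2\|q\|_\Pi\|A\otimes A'\|_\Pi=O(\lambda\sqrt{\alpha_t}\,k). \tag{16}$$

*Step 4: conclusion.* Write $A\otimes D=A\otimes(D-D')+Z+q$. Each term has mass zero. Combine Lemma 3(iii), Lemma 1(i) and (13)–(16). Since $k\to0$,
$$\frac{\sqrt{I(x)}}{\lambda\sqrt{\alpha_tk}}\le\Big(c_R\sum_{i=0}^{r-1}z^i\|T_R^ie\|^2\Big)^{1/2}+C\|T_R^{2r}\phi_R\|_{H^1}+C\varepsilon_R+o(1).$$
Let $R\to\infty$ and then $r\to\infty$. We have $\|T^{2r}\phi\|_{H^1}\to0$, and (1) evaluates the sum. Both limits are uniform in $z\in(0,1]$. ∎

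### A.5 Theorem 2 for Gaussian summaries

The lower bounds were proved in A.3. By (7) and (8), $G\le mE\Delta^2\sim G_{\rm ora}$. This gives the upper bound on the order when $\kappa\ge1$, and it proves (a) when $\kappa\to\infty$.

Suppose that $\kappa<1$. Points at a fixed positive distance from the support of $f$ have probability $O(e^{-c/v_t})$. This is $o(\kappa)$, because $\kappa\gtrsim1/m\gtrsim v_t$. Since $I(x)\le\alpha_tv_t$, such points contribute $o(v_tH)$ to (7).

For all $x$, Lemma 3(ii) gives $s_tp(x)I(x)\le Cm\kappa\lambda^2$. Hence $G=O(v_tH)$. If $\kappa\to0$, apply Lemma 4 and the reverse Fatou lemma, and then shrink the neighborhood of the support. This proves (b).

It remains to treat vanishing overlap. By passing to subsequences and using the cases above, we may assume that $\kappa$ has a finite positive limit. Then
$$K(X,Y)=\frac{\kappa\phi(U)\bar f(\bar X)}{p(X)p_Y(Y)}=\frac{\kappa\phi(U)}{f(B)}\{1+o_P(1)\}.$$
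By (8) and dominated convergence, $\Gamma\sim G_{\rm ora}\Psi(\kappa)$. Theorem 1 completes the proof of (a). ∎

### A.6 Proofs of Theorems 2 and 3

*The design.* With probability at least $1-e^{-\sqrt{n_\bullet}}$, we have $N_\bullet\le2s_\bullet+\sqrt{n_\bullet}$. Under Condition 1, all singular values of an $n\times N$ design are within $C(\sqrt N+a)$ of $\sqrt n$ with probability at least $1-2e^{-a^2}$ (Vershynin, 2018, Theorem 4.6.1). For $\eta$ as in Theorem 3, it follows that $\Pr(\mathcal E^c)\le Ce^{-\sqrt{n_t}}$. Losses on $\mathcal E^c$ are $O(N_t)$, so their contribution is negligible.

*Comparison with summaries.* Let $G_\pm$ be the gains for Gaussian summaries with variances $(1\pm\eta)v_\bullet$. Condition on the counts and designs. On $\mathcal E$ the least-squares estimates are sufficient. They can be obtained from the "$-$" summaries by adding independent Gaussian noise, and Step 2 of Algorithm 1 turns them into the "$+$" summaries.

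Let $\rho_-,\rho,\rho_+$ be the gradients, in the target coordinates, of these three joint log-densities. The score of a sum of independent vectors is the conditional mean of the score of one summand. Thus each of these scores is a conditional mean of the preceding one. With $\mathcal J_\pm=E\|\rho_\pm\|^2$, we obtain
$$\mathcal J_+-o(1)\le E\,1_{\mathcal E}\|\rho\|^2\le\mathcal J_-,\qquad E\,1_{\mathcal E}\|\rho-\rho_+\|^2\le\mathcal J_--\mathcal J_+ . \tag{17}$$
For the first inequality we used $E[\|\rho_+\|^2\mid N_t,N_s]\le N_t/v_t$.

Tweedie's formula and (8) give
$$(1\pm\eta)^2v_t^2\mathcal J_\pm=G_\pm+O(s_tv_t^2).$$
On $\mathcal E$, the Bayes rule in the regression is $\hat\beta_{\rm ols}+\mathbf V_t\rho$. The target-only Bayes rule is within mean squared distance $O(s_tv_t^2)=o(v_tH)$ of $\hat\beta_{\rm ols}$, again by Tweedie's formula and the finite Fisher information of $f$. The gain is the mean squared distance between these two rules. Therefore
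$$G_+-o(v_tH)\le G\le G_-+o(v_tH).$$
In cases (a) and (b) we have $G_+\sim G_-$, since $1\le\Psi(c\kappa)/\Psi(\kappa)\le c$ for $c\ge1$. Theorem 2 now follows from A.5. ∎

*The ideal algorithm.* In cases (a) and (b), (17) and (8) show that $\mathbf V_t\rho$ is within mean squared distance $o(G)$ of the Bayes correction $g_+^*$ for the "$+$" summaries, on $\mathcal E$. By (9) and (10), suitable $r$ and $\varepsilon$ give
$$E\|g-g_+^*\|^2=G_+-\operatorname{gain}(g)\le(\delta+o(1))G .$$
Excess risk equals mean squared distance to the Bayes rule. This proves the first assertion of Theorem 3.

*The estimated parameters.* Suppose that $H\to\infty$. Then $N_\bullet/s_\bullet\to1$ in probability. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\hat f-f\|_\infty=O_P(s_t^{-1/4}+\tau)$.

The kernel $h(u)=4\sqrt\pi(1-u^2)\phi(u)$ satisfies $\int h\phi=1$ and $\int h=\int uh=0$. True pairs contribute to $\hat m$ a variable with mean $m$ and variance $O(m)$. The remainder is a Poisson U-statistic over distinct items.

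The difference of independent copies of $Y$ and $X$ has a density whose second derivative is bounded by $\|f'\|_2^2$. The mean of the remainder is therefore $O(s_ts_s\tau^3)$. This is $o(m)$, because $\tau^2/\kappa\le m\tau^2/H\to0$. By Mecke's formula and the Lipschitz bounds, its variance is at most
$$C\{s_ts_s\tau+s_t(s_s\tau^2)^2+s_s(s_t\tau^2)^2\}=O(m/\kappa).$$
Here we used that $H\ge1$ implies $s_s\tau^3\le s_t\tau^2\to0$. Consequently $\operatorname{Var}(\hat m)/m^2=O(1/H)$, and $\hat m/m\to1$ in probability.

*The data-driven algorithm.* It follows that $\hat z/z$ and $\hat\alpha_t/\alpha_t$ tend to one in probability, and that $b=\max_j|\log(\hat k_j/k_j)|=o_P(1)$.

Each of the finitely many series terms in (3) is multiplied, coordinate by coordinate, by a factor that tends uniformly to one. Each has squared norm $O_P(v_tH)$ by Lemma 2.

For the first term of $\psi_k$, let $g(a)$ be its contribution when every $k_j$ is replaced by $e^ak_j$. The kernel of $\partial_ag(a)$ is admissible, uniformly for $|a|\le1$. When $b\le1$, Cauchy–Schwarz bounds the squared change in this term by
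$$b\int_{-1}^1\|\partial_ag(a)\|^2\,da=o_P(v_tH).$$
Since $G\asymp v_tH$, Theorem 3 follows. ∎

## References

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields*, 131, 528–552.

Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. *Management Science*, 67, 2964–2984.

Fan, Z., Wee, T. L. H. and Yang, K. Y. (2026). Bayesian inference of planted matchings: Local posterior approximation and infinite-volume limit. arXiv:2603.08542.

Fellegi, I. P. and Sunter, A. B. (1969). A theory for record linkage. *Journal of the American Statistical Association*, 64, 1183–1210.

Harchaoui, Z., Liu, L. and Pal, S. (2024). Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli*, 30.

Jiang, J., Jiang, X. and Jin, H. (2025). Cross-semantic transfer learning for high-dimensional linear regression. arXiv:2512.21689.

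Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

Kunisky, D. and Niles-Weed, J. (2022). Strong recovery of geometric planted matchings. *Proceedings of SODA 2022*.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society B*, 84, 149–173.

Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
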